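# Schrödinger Maps on the Circle: Exact Controllability and Reachability of Analytic States by Low-Mode Forcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Schrödinger map equation from the circle to the two-sphere, driven by a magnetic field confined to a finite-dimensional space $E$ of trigonometric polynomials. Assume that the Lie algebra generated by $E$ is dense in a space of analytic fields. We prove that every real-analytic loop can be steered exactly to every other one, in any prescribed time, by a smooth control. No other state can be reached from an analytic loop, so this determines the reachable set. The assumption holds for four Fourier modes of frequency at most one, and for an explicit system with two scalar controls. The proof steers the solution onto a breather whose complex poles come close to the real axis. Gevrey regularity in time takes the place of parabolic smoothing.

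**Keywords and phrases:** Schrödinger maps, exact controllability, reachable set, low-mode forcing, Lie brackets, return method, Gevrey regularity.

**AMS subject classification (2020):** Primary 93B05, 93B03, 93C20; Secondary 35Q55, 37K10, 58E20.

## 1. Introduction

The Schrödinger map equation describes an undamped ferromagnetic spin chain. It is the Hamiltonian counterpart of the harmonic map heat flow. On $\mathbb T=\mathbb R/2\pi\mathbb Z$, in a magnetic field $v$, it reads
$$
M_t=M\times M_{xx}+M\times v,\qquad M(t,x)\in\mathbb S^2. \tag{1.1}
$$
We ask which states can be reached exactly when $v$ contains only finitely many Fourier modes.

### Sphere-valued flows under low-mode forcing

Mukherjee, Fahim and Hausenblas [MFH] study the driftless system $M_t=M\times v$ and the harmonic map heat flow on an interval. They describe how Lie brackets carry a few controlled modes to all frequencies. Their open problems include exact or approximate controllability of Schrödinger maps, and a Lie algebra rank condition that gives controllability with as few controls as possible. The earlier paper [BHM] concerns Galerkin truncations and approximate controllability for the damped Landau–Lifshitz–Gilbert equation.

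Exact controllability of dissipative sphere-valued flows is proved by Coron and Xiang [CX] and, locally, by Jiao and Tai [JT]. Their controls take values in infinite-dimensional spaces.

### Geometric control with finitely many inputs

The saturation method of Agrachev and Sarychev [AS] gives approximate controllability, and exact controllability in finite-dimensional projections. See [BDP, N1] for recent developments. The corresponding Lie algebra argument for uncoupled spins is due to Li and Khaneja [LK]; see also [BCR].

Exact controllability in Sobolev spaces meets compactness obstructions [BMS, S]. Results such as [BL, DPU] obtain exact controllability by using profiles whose Fourier coefficients decay only polynomially. See also [N2] for a recent small-time global theorem on the bilinear nonlinear Schrödinger equation. A trigonometric polynomial has no such tail. Equation (1.1) is moreover quasilinear, and it has no dissipation that could remove high frequencies. We know of no earlier exact controllability result for it with low-mode controls.

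### 1.1. Novelties and contribution of the paper

Let $v(t,\cdot)$ range over a finite-dimensional space $E$ of trigonometric polynomials whose Lie algebra is dense in a space of analytic fields. **Theorem 2.3** states that the set reachable from any real-analytic loop, in any time $T>0$ and with smooth controls, is precisely the set of all real-analytic loops. **Corollary 2.4** verifies the hypothesis for periodic counterparts of the mode sets in [MFH], and for a system with two scalar controls.

The Lie brackets give only approximate controllability. Exactness comes from the drift, in three steps.

1. We follow an explicit free solution whose complex poles approach the real axis to a small distance $\eta_0$. Near it, one low-mode field couples to the $j$-th linear mode with strength about $e^{-\eta_0|j|}$. This is much larger than the Fourier tail of the given analytic data.
2. Perturbations of this solution lose most of their radius of analyticity in $x$. We show that they lose none of their Gevrey radius in $t$, and we prove a tame estimate for it.
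3. The modes are removed on time windows that accumulate at the focusing time. This ordering and the tame estimate compensate for the exponential loss in the linear control problem.

Several ingredients are borrowed. The use of a nontrivial reference trajectory is Coron's return method [C]. Accumulating windows go back to Lebeau and Robbiano [LR]. The link between analytic data and Gevrey-2 time derivatives is used for boundary control in [LRo]. The reference solution is the spin version of the Akhmediev breather [AK]. Its linearization is solved by squared eigenfunctions of Takhtajan's Lax pair [T], as in [CKL].

### Open perspectives

Our theorem concerns periodic boundary conditions in one dimension. The Neumann problem of [MFH] would require an even reference solution with similar properties, and it is not covered. We also leave open whether one scalar control can suffice. The Lie algebra hypothesis always fails in that case.

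### Organization of the paper

Section 2 states the results and treats fast controls. Section 3 constructs the exact control near the breather and proves the main theorem. Appendix A contains the energy estimates, Appendix B the computations for the breather, and Appendix C the regularity estimate in time.

## 2. The control-affine system with Schrödinger drift

We normalize the norms of $H^s=H^s(\mathbb T)$, $s\ge1$, to be submultiplicative. For $\rho>0$, let $X_\rho$ be the Banach algebra with norm
$$
\|f\|_{X_\rho}=\sum_{j\in\mathbb Z}|\hat f(j)|e^{\rho|j|}.
$$
We use the same notation for vector- and matrix-valued functions. A vector $a\in\mathbb R^3$ is identified with the matrix $a\times\cdot$, so that $\exp a\in SO(3)$.

Let $E$ be a finite-dimensional space of $\mathbb R^3$-valued trigonometric polynomials. Brackets of the vector fields $M\mapsto M\times X$ correspond, up to sign, to pointwise cross products of the fields $X$. Accordingly, $\operatorname{Lie}(E)$ denotes the smallest real vector space that contains $E$ and is closed under the pointwise cross product.

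### 2.1. Controllability and reachability of the system

**Definition 2.1.** The space $E$ is *saturating* if $\operatorname{Lie}(E)$ is dense in $X_\rho(\mathbb T;\mathbb R^3)$ for some $\rho>0$. It is then dense for every smaller $\rho$.

**Definition 2.2.** The *time-$T$ reachable set* $\mathcal A(T,M_0)$ consists of the states $M(T)$, where $M$ is a smooth solution of (1.1) on $[0,T]$ with $M(0)=M_0$ and $v\in C^\infty([0,T];E)$.

**Theorem 2.3.** *Let $E$ be saturating, let $T>0$, and let $M_0:\mathbb T\to\mathbb S^2$ be real-analytic. Then*
$$
\mathcal A(T,M_0)=C^\omega(\mathbb T;\mathbb S^2).
$$
*Every real-analytic target can be reached with a control in $C_c^\infty((0,T);E)$.*

The proof is completed at the end of Section 3.

**Corollary 2.4.** *The conclusion of Theorem 2.3 holds for the following spaces.*

*(a) $E=\operatorname{span}\{e_1,\ e_2,\ \cos x\,e_1,\ \sin x\,e_1\}$.*

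*(b) $E=\operatorname{span}\{\cos(jx)e_i,\ \sin(jx)e_i:\ j\in J,\ i=1,2,3\}$, where $J$ is a finite set of positive integers with $\gcd J=1$, for example $J=\{m,m+1\}$. If $\gcd J>1$, the conclusion fails for constant $M_0$.*

*(c) $E=\operatorname{span}\{(2+\cos x)e_1,\ (2+\sin x)e_2\}$.*

*Proof.* Since $fe_1\times ge_2=fge_3$, the scalar functions $f$ with $f\mathbb R^3\subset\operatorname{Lie}(E)$ form an algebra. In (a) it contains $1,\cos x,\sin x$. In (b) its complexification contains $e^{\pm ijx}$ for $j\in J$. In both cases it contains all real trigonometric polynomials. If $d=\gcd J>1$, uniqueness shows that $2\pi/d$-periodic states remain so.

In (c), put $f=2+\cos x$ and $g=2+\sin x$, and take $e^\rho<2$. Repeated brackets give $fg\,q(f^2,g^2)e_3$ for every polynomial $q$. With $s=\cos x+\sin x$, we have
$$
f^2+g^2=9+4s,\qquad f^2-g^2=(4+s)(\cos x-\sin x).
$$
The closed unital algebra generated by $f^2,g^2$ contains $s$, hence $(4+s)^{-1}$ by a Neumann series. It therefore contains $\cos x$ and $\sin x$, and equals $X_\rho(\mathbb T;\mathbb R)$. As $f,g$ are invertible, the closure of $\operatorname{Lie}(E)$ contains $X_\rho e_3$. Bracketing with the two generators gives the other components. ∎

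The drift cannot be omitted from Theorem 2.3. Solutions of $M_t=M\times v$ that start at a constant remain entire in $x$.

### 2.2. Fast controls

We use the stereographic chart
$$
\sigma(z)=\frac{(2\operatorname{Re}z,\ 2\operatorname{Im}z,\ 1-|z|^2)}{1+|z|^2},\qquad \sigma(0)=e_3.
$$
Let $\mathcal G_\rho$ be the path component of the identity in the group of $SO(3)$-valued elements of $X_\rho$.

A smooth loop $M$ omits some point $-a\in\mathbb S^2$. Rotating $a$ to $M(x)$ along the shortest arc gives
$$
M=\exp(X)\,Ue_3,\qquad U\in SO(3), \tag{2.1}
$$
with $X$ smooth, and analytic if $M$ is analytic. Thus every analytic loop has the form $R_0e_3$, with $R_0\in\mathcal G_\rho$ for all small $\rho$.

**Proposition 2.5.** *Let $\rho\le1/4$, let $\operatorname{Lie}(E)$ be dense in $X_{4\rho}$, and let $R_0,R_1\in\mathcal G_{4\rho}$. Let $\mathcal B$ be a compact subset of $\{p\in X_{4\rho}(\mathbb T;\mathbb C):\|p\|_{X_{4\rho}}\le1/2\}$, and let $\varepsilon>0$.*

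*For every sufficiently small $\tau$, there are controls $v_p\in C_c^\infty((0,\tau);E)$, $p\in\mathcal B$, which steer $R_0e_3$ to $R_1\sigma(\Psi(p))$ in time $\tau$. The map $\Psi:\mathcal B\to H^1$ is continuous, and $\|\Psi(p)-p\|_{X_\rho}\le\varepsilon$.*

*Proof.* **Step (i).** Work in the Banach algebra of continuous maps from $\mathcal B$ to matrix-valued $X_{4\rho}$. Let $\mathcal H$ be the closed group generated by the elements $\exp(aX)$, with $a\in C(\mathcal B;\mathbb R)$ and $X\in E$.

By the Trotter and commutator product formulas, the fields $Y$ with $\exp(sY)\in\mathcal H$ for all real $s$ form a closed Lie algebra. It contains $C(\mathcal B;\mathbb R)\otimes\operatorname{Lie}(E)$, which is dense by partitions of unity. Hence $\mathcal H$ contains every exponential of a field. It therefore contains every $SO(3)$-valued element that is joined to the identity by a path of such elements.

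Let $h(z)$ be the rotation taking $e_3$ to $\sigma(z)$ along the shortest arc. Its entries are polynomials in $z,\bar z$ divided by $1+|z|^2$. The family $R_1h(p)R_0^{-1}$ belongs to $\mathcal H$. It can thus be approximated, uniformly in $p$, by a finite product $\prod_i\exp(a_i(p)X_i)$.

Using bump functions with disjoint supports, write this product as $g_p(1)$, where
$$
\partial_sg_p=-\tilde v_p\times g_p,\qquad g_p(0)=I.
$$
Here $\tilde v_p\in C_c^\infty((0,1);E)$ depends continuously on $p$.

**Step (ii).** Take $v_p(t)=\tau^{-1}\tilde v_p(t/\tau)$ and write $M=g_p(t/\tau)R_0\sigma(z)$. Then $z$ solves (A.1) with $z(0)=0$ and $W=0$. The coefficient $A$ is bounded on $|\operatorname{Im}x|<3\rho$, uniformly in $p,t,\tau$. For small $\tau$, Lemma A.2 gives existence on $[0,\tau]$ and $\|z(\tau)\|_{X_\rho}\le C\tau$.

Thus $R_1^{-1}M(\tau)$ is as close to $\sigma(p)$ in $X_\rho$ as we wish. Applying $\sigma^{-1}(m)=(m_1+im_2)/(1+m_3)$ gives the estimate for $\Psi$. Its continuity follows from Lemma A.1(ii). ∎

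## 3. The breather and controlled low-mode forcing

Fix $\rho\in(0,1/4]$ and put $\kappa=\rho/6$. For an even integer $k\ge2$, set $\nu=\sqrt{k^2-1}$ and
$$
P_0=k\cosh\nu t-\nu\cos x,\qquad
P=(-\sinh\nu t,\ k\cos x-\nu\cosh\nu t,\ -\sin x).
$$
Then $\mathbf m=P/P_0$ is a unit vector. Define
$$
O(x)=\exp(kx\,e_1),\qquad S=2\,\mathbf m\otimes\mathbf m-I,\qquad R=OS,\qquad Q=Re_3. \tag{3.1}
$$
Appendix B shows that $Q$ solves (1.1) with $v=0$. The poles of $\mathbf m$ lie at $x=\pm i\eta(t)$ modulo $2\pi$, where
$$
\cosh\eta(t)=\frac k\nu\cosh\nu t.
$$
Put $\eta_0=\eta(0)$, so that $\sinh\eta_0=1/\nu$. We work on $[t_0,0]$ with $t_0=-3/\nu$, and note that $\eta(t_0)>3$.

In this section the field is $v=w(t)V(x)$, for one real trigonometric polynomial $V$. We assume that
$$
\eta_0\le\frac{\kappa}{300},\qquad
\operatorname{Im}\big(\bar\xi_1(\xi_2-i\xi_3)\big)\ne0,\quad\text{where }\xi=V_x(i\eta_0). \tag{3.2}
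$$
Constants may depend on $\rho,k,V$.

Write $M=R\sigma(z)$. Equation (A.1) takes the form
$$
z_t=\mathcal L(t)z+w\,\phi(t,x)+\mathcal N(z,w). \tag{3.3}
$$
Here $\mathcal L$ is real-linear, and $\mathcal N$ is a smooth function of $(t,x,z,\bar z,z_x,w)$ that vanishes to second order in the last four variables. For small $z$ and $w$, Lemma A.1 and the algebra property give
$$
\|z(t)\|_{H^3}\le C\Big(\|z(s)\|_{H^3}+\Big|\int_s^t|w|\Big|\Big),\qquad
\|\mathcal N(z,w)\|_{H^1}\le C(\|z\|_{H^2}+|w|)^2. \tag{3.4}
$$
In particular, small solutions exist on all of $[t_0,0]$. By (A.3), the propagator $\mathcal U(t,s)$ of $\mathcal L$ is bounded on $H^1$ in both time directions.

The next two lemmas are proved in Appendices B and C. For $|j|>k$, put
$$
\omega_j=|j|\sqrt{j^2-k^2}.
$$
Then $j^2-k^2\le\omega_j\le j^2$ and $|\omega_j-\omega_l|\ge|j^2-l^2|$.

**Lemma 3.1.** *For $|j|>k$ there are real-linear functionals*
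$$
a_j(t;\zeta)=\frac{e^{i\omega_jt}}{2\pi}\int_{\mathbb T}e^{-ijx}\big(\zeta+\alpha_j\zeta+\tilde\alpha_j\bar\zeta\big)\,dx, \tag{3.5}
$$
*where $j\alpha_j$ and $j\tilde\alpha_j$ are polynomials of degree at most two in $\mathbf m$, with coefficients bounded in $j$. For $j>k$, the pair $\mathbf a_j=(a_j,a_{-j})^\top$ has the following properties.*

*(i) It is constant along solutions of $\zeta_t=\mathcal L\zeta$. Along solutions of (3.3),*
$$
\frac d{dt}\mathbf a_j(t;z)=e^{i\omega_jt}\,\mathbf b_j(t)\,w+\mathbf a_j(t;\mathcal N(z,w)). \tag{3.6}
$$

*(ii) There is a disc $\mathbb D$ centred at $t=0$ on which $\eta$ is holomorphic and $|\eta|\le2\eta_0$. For large $j$, we have $\mathbf b_j=e^{-j\eta}\boldsymbol\gamma_j$ with $\boldsymbol\gamma_j$ holomorphic on $\mathbb D$. The $2\times2$ matrices $\Gamma_j=(\boldsymbol\gamma_j,\boldsymbol\gamma_j')$ and their inverses are bounded on $\mathbb D$, uniformly in large $j$.*

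On a time interval, define the submultiplicative Gevrey norm
$$
[f]_\kappa=\sup_t\sum_{n\ge0}\frac{(\kappa/2)^{2n}}{n!^2}\|\partial_t^nf(t)\|_{H^1}.
$$
For functions of $t$ alone, the absolute value replaces the $H^1$ norm. The series $\sum_n(y/2)^{2n}/n!^2$ lies between $ce^y/(1+y)$ and $e^y$ for $y\ge0$. Hence $[e^{i\omega t}]_\kappa\le e^{\kappa\sqrt{|\omega|}}$. If $f$ is supported in an interval of length at most one and $\omega>0$, repeated integration by parts gives
$$
\Big|\int e^{i\omega t}f\,dt\Big|\le C(1+\kappa\sqrt\omega)\,e^{-\kappa\sqrt\omega}\,[f]_\kappa. \tag{3.7}
$$
These facts hold for every value of the parameter $\kappa$.

**Lemma 3.2.** *There are $\varepsilon_0,C>0$ with the following property. Let $z$ be a smooth solution of (3.3) on $[t_0,t']$, where $t'\le0$ and $w=0$ near $t_0$. If $\|z(t_0)\|_{X_\rho}+[w]_\kappa\le\varepsilon_0$, then*
$$
[z]_{\sqrt2\kappa}\le C\big(\|z(t_0)\|_{X_\rho}+[w]_{\sqrt2\kappa}\big).
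$$
*All Gevrey norms are taken on $[t_0,t']$.*

The radius in this estimate does not depend on $k$, and the norm $[w]_{\sqrt2\kappa}$ need not be small. Both facts are needed below.

**Proposition 3.3.** *Assume (3.2). There are a finite-dimensional real subspace $\mathbb L\subset X_1(\mathbb T;\mathbb C)$ and $C_1>0$ such that the following holds for all small $\delta>0$.*

*Let $\mathcal B=\{p\in\mathbb L:\|p\|_{X_1}\le C_1\delta\}$. Let $\Psi:\mathcal B\to H^1$ be continuous, with $\|\Psi(p)-p\|_{X_\rho}\le\delta^2$. Then there are $p\in\mathcal B$ and a real $w\in C^\infty([t_0,0])$ such that the solution of (3.3) with $z(t_0)=\Psi(p)$ satisfies $z(0)=0$. The control $w$ vanishes near $t_0$, and to infinite order at $0$.*

*Proof.* **Part I: construction of the control.**

**Step (i): time windows.** For $s\ge1$, let
$$
I_s=\big[-s^{-1/4},\,-(6s/5)^{-1/4}\big].
$$
Rescaling a fixed nonnegative bump function of Gevrey order $5/4$ gives $\chi_s$, supported in $I_s$, with
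$$
\int\chi_s=1,\qquad |\chi_s^{(n)}|\le(Cs^{1/4})^{n+1}n!^{5/4},\qquad
[\chi_s]_{2\kappa}+[\chi_s']_{2\kappa}\le e^{Cs^{1/3}}. \tag{3.8}
$$
The modes $\pm j$ will be controlled on $I_j$ and tested on the earlier window $I_{2j/3}$. Put $\Theta_j(t)=\int_{-\infty}^t\chi_{2j/3}$. This function equals $1$ on $I_j$.

Let $N$ be so large that Lemma 3.1(ii) holds for $j\ge N$, and $I_s\subset(t_0,0)\cap\frac12\mathbb D$ for $s\ge2N/3$. We shall enlarge $N$ twice.

**Step (ii): the control.** Consider sequences $c=(c_l)_{l\ge N}$ in $\mathbb C^2$ with
$$
|c_l|\le\delta e^{-1.02\kappa l}. \tag{3.9}
$$
Define $(y_l^0,y_l^1)^\top=\Gamma_l(t)^{-1}c_l$ and
$$
u_l=e^{l\eta(t)}\big(\chi_ly_l^0-(\chi_ly_l^1)'\big),\qquad
w_l=2\operatorname{Re}\big(e^{-i\omega_lt}u_l\big),\qquad w=\sum_{l\ge N}w_l.
$$
Integration by parts gives
$$
\int\mathbf b_lu_l\,dt=\int\chi_l\,(y_l^0\boldsymbol\gamma_l+y_l^1\boldsymbol\gamma_l')\,dt=c_l. \tag{3.10}
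$$
By Cauchy's estimates, (3.8) and (3.2), for $0\le\kappa'\le2\kappa$,
$$
[w_l]_{\kappa'}\le C|c_l|e^{(\kappa'+3\eta_0)l}\le C\delta e^{(\kappa'-1.01\kappa)l}. \tag{3.11}
$$
Thus $[w]_\kappa\le C\delta$. The series converges in $C^\infty$, so $w$ vanishes to infinite order at $0$.

**Step (iii): the moments.** We claim that, for large $N$, every $j\ge N$ and both choices $\Theta\in\{1,\Theta_j\}$,
$$
\Big|\int\Theta\,e^{i\omega_jt}\mathbf b_jw\,dt-c_j\Big|\le\tfrac12\delta e^{-1.02\kappa j}. \tag{3.12}
$$
The term containing $e^{-i\omega_jt}u_j$ contributes $c_j$, by (3.10). Each remaining term has the form $\int e^{i\Omega t}f\,dt$, with $f$ supported in $I_l$. Either $\Omega=\omega_j-\omega_l$ with $l\ne j$, or $\Omega=\omega_j+\omega_l$. In both cases,
$$
|\Omega|\ge\tfrac14(1+|j-l|)(j+l).
$$
The exponential factor in $f$ is $e^{(l-j)\eta(t)}$. Cauchy's estimates and (3.8) give
$$
|f^{(n)}|\le|c_l|\,e^{2\eta_0|j-l|}\big(C(j+l)^{1/4}\big)^{n+2}n!^{5/4}.
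$$
Integrate by parts $n$ times and optimize in $n$. Since $1+|j-l|\le j+l$, the term is bounded by
$$
C|c_l|(j+l)^{1/2}\exp\Big(2\eta_0|j-l|-c_*(1+|j-l|)(j+l)^{2/5}\Big),
$$
with $C,c_*>0$ independent of $N$. Now use $|c_l|\le\delta e^{-1.02\kappa j}e^{1.02\kappa|j-l|}$ and sum over $l$. This proves (3.12) for large $N$.

**Step (iv): the low modes.** Shifting the contour in the Fourier coefficients of $\alpha_j,\tilde\alpha_j$ gives
$$
|e^{-i\omega_jt}a_j(t;\zeta)-\hat\zeta(j)|\le\frac C{|j|}\sum_le^{-b|j-l|}\big(|\hat\zeta(l)|+|\hat\zeta(-l)|\big). \tag{3.13}
$$
We may take $b=\eta_0/2$ throughout $[t_0,0]$, and $b=2$ at $t=t_0$. In particular,
$$
\Big(\sum_{j\ge N}j^2|\mathbf a_j(t;\zeta)|^2\Big)^{1/2}\le C\|\zeta\|_{H^1}. \tag{3.14}
$$

Let $\mathcal T\zeta$ have Fourier coefficients $\hat\zeta(j)$ for $|j|<N$, and $e^{-i\omega_jt_0}a_j(t_0;\zeta)$ for $|j|\ge N$. By (3.13), $\mathcal T-I$ has norm at most $C/N$ on both $H^1$ and $X_1$. Fix $N$ so large that these norms are at most $1/2$.

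Let $\Lambda$ be the Fourier projection onto $|j|<N$, and put $\Pi=\mathcal T^{-1}\Lambda$. Since $\Lambda\mathcal T=\Lambda$, this is a projection. Its range $\mathbb L\subset X_1$ is finite-dimensional, and
$$
\mathbf a_j(t_0;p)=0\qquad(p\in\mathbb L,\ j\ge N). \tag{3.15}
$$
If $\Pi\zeta=0$, then
$$
\|\zeta\|_{H^1}\le C\Big(\sum_{j\ge N}j^2|\mathbf a_j(t_0;\zeta)|^2\Big)^{1/2}. \tag{3.16}
$$

**Part II: the fixed point.**

Given $p\in\mathcal B$ and $c$ as in (3.9), we consider two solutions of (3.3) with the same control $w$. The forward solution satisfies $z^f(t_0)=\Psi(p)$, and the backward solution satisfies $z^b(0)=0$. By (3.4), both exist on $[t_0,0]$ and are $O(\delta)$ in $H^3$. Define
$$
\Phi_0=\Pi\,\mathcal U(t_0,0)z^f(0),\qquad
\Phi_j=\int\chi_{2j/3}(t)\,\mathbf a_j(t;z^f-z^b)\,dt\quad(j\ge N).
$$
We shall choose $(p,c)$ so that all these quantities vanish.

**Step (v): estimates from linearization.** Duhamel's formula gives
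$$
\|\Phi_0-p\|_{X_1}\le C_2\delta+O(\delta^2).
$$
The term $C_2\delta$ comes from $w\phi$, so $C_2$ does not depend on $C_1$. We fix $C_1=2C_2$.

Next, integrate (3.6) forward for $z^f$ and backward for $z^b$. By (3.15), $\mathbf a_j(t_0;\Psi(p))=O(\delta^2)$. Hence, uniformly in $j$,
$$
\Phi_j=\int e^{i\omega_jt}\mathbf b_jw\,dt+O(\delta^2). \tag{3.17}
$$

**Step (vi): estimates for large $j$.** On $[t_0,\sup I_{2j/3}]$, only the terms $w_l$ with $l<4j/5$ are present. By (3.11) and Lemma 3.2, on this interval,
$$
[z^f]_{\sqrt2\kappa}\le C\delta\,e^{\frac45(\sqrt2-1.01)\kappa j}\le C\delta\,e^{0.33\kappa j}.
$$
Apply (3.7) with parameter $\sqrt2\kappa$, using (3.5) and (3.8). Since $\sqrt{\omega_j}\ge j-k$ and $\sqrt2-0.33>1.08$, we get
$$
\Big|\int\chi_{2j/3}\,\mathbf a_j(t;z^f)\,dt\Big|\le C\delta e^{-1.05\kappa j}. \tag{3.18}
$$

On $[\inf I_{2j/3},0]$, only the terms with $l>5j/9$ are present. By (3.11) and (3.4), on this interval,
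$$
|w(t)|+\|z^b(t)\|_{H^3}\le C\delta e^{-0.56\kappa j}. \tag{3.19}
$$
Thus $\|\mathcal N(z^b,w)\|_{H^1}\le C\delta^2e^{-1.12\kappa j}$ there. Because $z^b(0)=0$,
$$
-\int\chi_{2j/3}\,\mathbf a_j(t;z^b)\,dt=\int_{t_0}^0\Theta_j\,\frac d{dt}\mathbf a_j(t;z^b)\,dt.
$$
Together with (3.6) and (3.18), this yields
$$
\Phi_j=\int\Theta_je^{i\omega_jt}\mathbf b_jw\,dt+O(\delta e^{-1.05\kappa j}). \tag{3.20}
$$

**Step (vii): the invariant set.** Combining (3.12), (3.17) and (3.20), we obtain
$$
|\Phi_j-c_j|\le\tfrac12\delta e^{-1.02\kappa j}+C\delta\min(\delta,e^{-1.05\kappa j})
\le\big(\tfrac12+C\delta^{1/35}\big)\delta e^{-1.02\kappa j}.
$$
For small $\delta$, the map
$$
(p,c)\longmapsto\big(p-\Phi_0,\ (c_j-\Phi_j)_{j\ge N}\big)
$$
therefore preserves the set defined by $p\in\mathcal B$ and (3.9). This set is convex, and compact in the product topology. The map is continuous by (3.11) and Lemma A.1(ii). The Schauder–Tychonoff theorem gives a fixed point, at which $\Phi_0=0$ and all $\Phi_j=0$.

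**Part III: the two solutions coincide.**

At this fixed point, put $d=z^f-z^b$ and $D=\|d(0)\|_{H^1}$. By Lemma A.1(ii), $\|d(t)\|_{H^1}\le CD$ on $[t_0,0]$. From $\Phi_j=0$ and (3.6),
$$
\mathbf a_j(0;d(0))=\int_{t_0}^0\Theta_j\,\mathbf a_j\big(t;\mathcal N(z^f,w)-\mathcal N(z^b,w)\big)\,dt.
$$
Write the difference of nonlinearities as $\mathcal N(d,0)+h$. The function $h$ vanishes when $d=0$, and also when $(z^b,w)=0$. Therefore
$$
|h|\le C(|z^b|+|z^b_x|+|w|)(|d|+|d_x|).
$$
By (3.19), $\|h\|_{L^2}\le C\delta e^{-0.56\kappa j}D$ wherever $\Theta_j\ne0$. For the other term, interpolation gives
$$
\|\mathcal N(d,0)\|_{H^1}\le C\|d\|_{H^2}^2\le C\|d\|_{H^1}\|d\|_{H^3}\le C\delta D.
$$
Using (3.14) and Minkowski's inequality, we conclude that
$$
\Big(\sum_{j\ge N}j^2|\mathbf a_j(0;d(0))|^2\Big)^{1/2}\le C\delta D.
$$

Let $\zeta=\mathcal U(t_0,0)d(0)$. Then $\Pi\zeta=\Phi_0=0$ and $\mathbf a_j(t_0;\zeta)=\mathbf a_j(0;d(0))$. By (3.16),
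$$
D\le C\|\zeta\|_{H^1}\le C\delta D.
$$
For small $\delta$ this forces $D=0$. Hence $z^f(0)=0$. ∎

### Proof of Theorem 2.3

**Part I: every analytic loop is reachable.** It suffices to connect any two analytic loops $M_0,M_1$ in some arbitrarily short time, with a control vanishing near both endpoints. Indeed, we can then go from $M_0$ to a constant, wait, and go on to $M_1$.

**Step (i): parameters.** Choose $\rho\le1/4$ such that $\operatorname{Lie}(E)$ is dense in $X_{4\rho}$, and such that the fields in (2.1) for $M_0$ and $M_1$ belong to $X_{4\rho}$. These properties survive translations in $x$ and orthogonal transformations of the target. Choose an even $k$ so large that $\eta_0\le\kappa/300$ and $|t_0|$ is as small as desired.

A saturating space contains a nonconstant field $V$. After translating the whole problem, $\xi=V_x(i\eta_0)\ne0$. The functions $(U\xi)_1$ and $(U\xi)_2-i(U\xi)_3$ are real-analytic on $SO(3)$, and neither vanishes identically. Hence both are nonzero at some $U$. A further rotation about $e_1$ fixes the first and multiplies the second by an arbitrary phase. After rotating the problem, (3.2) therefore holds.

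**Step (ii): reaching $Q(0)$.** We first check that $R(t_0)\in\mathcal G_1$. As $t$ decreases from $t_0$ to $-\infty$, the matrix $S(t)$ varies continuously in $X_1$ and tends to a constant. Since $k$ is even, $O(x/2)$ is $2\pi$-periodic. The loops $O(x/2)\,U\,O(x/2)\,U^{-1}$ join $O$ to the identity as $U$ moves from $I$ to the half-turn about $e_2$.

Apply Proposition 2.5 with $R_1=R(t_0)$, with the ball $\mathcal B$ of Proposition 3.3, and with $\varepsilon=\delta^2$. Proposition 3.3 then selects $p$ and $w$. The control $v_p$, followed by $wV$, steers $M_0$ exactly to $Q(0)$ in time $\tau+|t_0|$.

**Step (iii): time reversal.** Let $\Sigma=\operatorname{diag}(-1,1,1)$. If $(M,v)$ solves (1.1), so does $(\Sigma M(-t),\Sigma v(-t))$. Formula (3.1) gives $\Sigma Q(0)=Q(0)$. The space $\Sigma E$ is saturating with the same radius, and $\Sigma V$ satisfies (3.2).

Step (ii) thus steers $\Sigma M_1$ to $Q(0)$ with a control in $\Sigma E$. The reversed trajectory steers $Q(0)$ to $M_1$ with a control in $E$. Both controls vanish to infinite order at the junction, so their concatenation is smooth.

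**Part II: every reachable state is analytic.** Let $M$ be a smooth solution on $[0,T]$ with $M(0)$ analytic. Let $t_1$ be the supremum of the times up to which $M$ stays analytic.

Write $M(t_1)$ in the form (2.1) and replace $X$ by a nearby trigonometric polynomial. This gives a time-independent analytic frame in which $\|z(t)\|_{H^3}$ is as small as we wish for $t$ near $t_1$.

Choose a nearby time $t_2\le t_1$ at which $M$ is analytic. For small $r$, we have $\mathcal E_r(z(t_2))\le\delta_0$ in the notation of Lemma A.2. The time $t_*$ in that lemma does not depend on $r$ or $t_2$, so we may assume $t_1-t_2<t_*/2$. Analyticity then persists up to $\min(T,t_2+t_*)$. Hence $t_1=T$ and $M(T)$ is analytic. ∎

## Appendix A. The equation in a moving frame

The arguments here are standard; compare [SSB] for existence and [KM] for analyticity.

Let $R(t,x)\in SO(3)$ be a smooth frame. Define $A,A^0$ by $R_x=R(A\times\cdot)$ and $R_t=R(A^0\times\cdot)$, and put $W=A^0+R^{-1}v$. In the chart $\sigma$, the rotation field $m\mapsto A\times m$ is
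$$
K_A(z)=\tfrac12(A_2-iA_1)+iA_3z+\tfrac12(A_2+iA_1)z^2.
$$
The cross product with the base point is multiplication by $i$, and the Christoffel symbol is $-2\bar z/(1+|z|^2)$. Thus $M=R\sigma(z)$ solves (1.1) if and only if
$$
z_t=i\Big(Z_x+K_A'(z)Z-\frac{2\bar zZ^2}{1+|z|^2}\Big)-K_W(z),\qquad Z=z_x+K_A(z). \tag{A.1}
$$
We write this as $z_t=iz_{xx}+F(t,x,z,\bar z,z_x)$, and put $i\beta=\partial F/\partial z_x$.

Since $\operatorname{Re}K_A'=2\operatorname{Re}(\bar zK_A)/(1+|z|^2)$, we have
$$
\operatorname{Re}\beta=\partial_x\log G,\qquad G=(1+|z|^2)^{-2}.
$$
Consequently, a solution of $\zeta_t=i\zeta_{xx}+i\beta\zeta_x+f$ satisfies
$$
\frac d{dt}\int G|\zeta|^2=\int\big(G_t+(G\operatorname{Im}\beta)_x\big)|\zeta|^2+2\operatorname{Re}\int G\bar\zeta f. \tag{A.2}
$$
Apply this also to $\zeta_x$, and put $|\zeta|_G^2=\int G(|\zeta|^2+|\zeta_x|^2)$. While $\|z\|_{H^3}\le1$, this norm is equivalent to the $H^1$ norm with absolute constants, and
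$$
\Big|\frac d{dt}|\zeta|_G\Big|\le C\big(\|\zeta\|_{H^1}+\|f\|_{H^1}\big). \tag{A.3}
$$
The constant depends on bounds for $A,W$ and their $x$-derivatives. It does not depend on their time derivatives.

**Lemma A.1.** *(i) Smooth data that are small in $H^3$ give a smooth solution of (A.1). It continues in both time directions as long as $\|z\|_{H^3}$ stays below a fixed small constant. On bounded time intervals,*
$$
\|z(t)\|_{H^3}\le C\Big(\|z(s)\|_{H^3}+\Big|\int_s^t\|F(t',\cdot,0)\|_{H^3}\,dt'\Big|\Big).
$$

*(ii) Consider two smooth solutions of (1.1) that are bounded in $H^3$, with controls bounded in $L^1_tH^1_x$. Then*
$$
\|M(t)-\tilde M(t)\|_{H^1}\le C\big(\|M(s)-\tilde M(s)\|_{H^1}+\|v-\tilde v\|_{L^1_tH^1_x}\big).
$$
*In particular, smooth solutions are unique. The same estimate holds for small coordinates $z,\tilde z$ in a common frame.*

*Proof.* (i) For $0\le q\le n$, the function $\partial_x^qz$ satisfies the linear equation above. If $n\ge3$ and $\|z\|_{H^3}\le1$, the Gagliardo–Nirenberg inequalities bound its source in $L^2$ by $C_n(\|z\|_{H^n}+\|F(t,\cdot,0)\|_{H^n})$.

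Identity (A.2) and Gronwall's lemma then bound every $H^n$ norm. The bounds are uniform under the parabolic regularization $z_t=(i+\epsilon)z_{xx}+F$, and under its backward analogue. Compactness gives existence and continuation.

(ii) The difference $d=M-\tilde M$ solves
$$
d_t=M\times d_{xx}+d\times(\tilde M_{xx}+v)+\tilde M\times(v-\tilde v).
$$
Test with $d-d_{xx}$. The first term contributes only $-\int d\cdot(M_x\times d_x)$. The remaining terms are estimated in the algebra $H^1$, and Gronwall's lemma applies. ∎

For $0<r\le1$, the norm
$$
\{f\}_r=\|f\|_{H^1}+\sum_{n\ge1}\frac{r^{n-1}}{n!}\|\partial_x^nf\|_{H^1}
$$
is submultiplicative, and $\|f\|_{X_r}\le C\{f\}_r$. Put $\mathcal E_r(z)=\{z\}_r+\{z_x\}_r$. For analytic $z$, its limit as $r\to0$ is comparable to $\|z\|_{H^3}$.

**Lemma A.2.** *There is an absolute constant $\delta_0>0$ with the following property. Suppose that $A,W$ are holomorphic and bounded by $L$ on $|\operatorname{Im}x|<3r_*/2$, where $r_*\le1$. Then there are $C,t_*>0$, depending only on $L$ and $r_*$, such that $r\le r_*$ and $\mathcal E_r(z(0))\le\delta_0$ imply existence and*
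$$
\mathcal E_{r/2}(z(t))\le C\big(\mathcal E_r(z(0))+t\big)
$$
*for $0\le t\le t_*$, as long as the frame is defined.*

*Proof.* Both $\zeta=z$ and $\zeta=z_x$ solve $\zeta_t=i\zeta_{xx}+i\beta\zeta_x+f$, with $f$ analytic in $(x,z,\bar z,z_x,\bar z_x)$. While $\mathcal E_r(z)$ is below a small absolute constant, $\{\beta\}_r+\{f\}_r\le C$. Leibniz' rule gives
$$
\sum_{n\ge1}\frac{r^{n-1}}{n!}\big\|[\partial_x^n,\beta]\zeta_x\big\|_{H^1}
\le\{\beta\}_r\big(\{\zeta\}_r+r\partial_r\{\zeta\}_r\big).
$$
These estimates remain valid when all series are truncated at the same order.

Replace each $H^1$ norm in the truncated $\mathcal E$ by $|\cdot|_G$, and use the radius $re^{-\lambda t}$. By (A.3), for a large $\lambda=\lambda(L,r_*)$, the time derivative of the resulting quantity is at most $C$. A continuity argument and Lemma A.1 give the claim, uniformly in the truncation. ∎

## Appendix B. The breather and its linear modes

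We show that $Q$ is a solution and prove Lemma 3.1.

**Step (i): the Lax pair.** For a unit vector field $M$ and a field $J\perp M$, consider
$$
\mu_x=\lambda M\times\mu,\qquad \mu_t=(\lambda J-\lambda^2M)\times\mu. \tag{B.1}
$$
The compatibility condition is
$$
\lambda(M_t-J_x)+\lambda^2(M_x+M\times J)=0.
$$
It holds for all $\lambda$ exactly when $J=M\times M_x$ and $M_t=M\times M_{xx}$. In particular, it holds for the static solution $H=Oe_3$, with $J=ke_1$.

For $|j|>k$, put
$$
\lambda_j=j\sqrt{1-k^2/j^2},\qquad \epsilon_j=(\lambda_j/j,\ i,\ k/j).
$$
Then $(\lambda_je_3-ke_1)\times\epsilon_j=-ij\epsilon_j$ and $\omega_j=j\lambda_j$. Hence $e^{i\omega_jt-ijx}O\epsilon_j$ solves (B.1) for $H$, with $\lambda=\lambda_j$.

**Step (ii): the Darboux transformation.** Direct differentiation gives
$$
P_x=-ke_1\times P-\nu P_0e_3,\qquad \partial_xP_0=-\nu P_3,
$$
$$
P_t=-\nu kP_0e_1+\nu^2e_3\times P,\qquad \partial_tP_0=-\nu kP_1.
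$$
Thus $\mathbf n=O\mathbf m$ satisfies
$$
\mathbf n_x=\nu\big((\mathbf n\cdot H)\mathbf n-H\big),\qquad
\mathbf n_t=\nu\big((\mathbf n\cdot J)\mathbf n-J+\mathbf n\times\mathbf n_x\big).
$$

Regard vectors as imaginary quaternions. Then $Q=\mathbf nH\mathbf n^{-1}$. The field $\tilde J=\mathbf nJ\mathbf n^{-1}+2\,\mathbf n\times\mathbf n_x$ is orthogonal to $Q$. With $\mathsf D=\nu+\lambda\mathbf n$, comparison of the powers of $\lambda$ gives
$$
2\mathsf D_x+\lambda\mathsf DH=\lambda Q\mathsf D,\qquad
2\mathsf D_t+\mathsf D(\lambda J-\lambda^2H)=(\lambda\tilde J-\lambda^2Q)\mathsf D.
$$
For every real $\lambda$, conjugation by $\mathsf D$ therefore transforms (B.1) for $(H,J)$ into (B.1) for $(Q,\tilde J)$. It follows that $Q$ solves the free equation.

The transformed eigenfunctions are
$$
\mu_j=e^{i\omega_jt-ijx}\,O\,
\frac{\lambda_j^2S\epsilon_j+2\nu\lambda_j\,\mathbf m\times\epsilon_j+\nu^2\epsilon_j}{\lambda_j^2+\nu^2}. \tag{B.2}
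$$
For a complex function $\zeta$, put $\Xi=2R(\operatorname{Re}\zeta,\operatorname{Im}\zeta,0)$ and
$$
a_j(t;\zeta)=\frac1{4\pi}\int_{\mathbb T}\mu_j\cdot\Xi\,dx.
$$
The dot product is complex bilinear. Since $\epsilon_j=e_1+ie_2+O(1/j)$, $S^2=I$ and $S(\mathbf m\times\epsilon_j)=-\mathbf m\times\epsilon_j$, this functional has the form (3.5).

**Step (iii): the conservation law.** Equations (B.1) for $Q$ imply
$$
\mu_t+\mu_{xx}\times Q+2\mu_x\times Q_x=-3\lambda(\mu\cdot Q_x)Q.
$$
As $\Xi\perp Q$, integration by parts yields
$$
\frac d{dt}\int\mu_j\cdot\Xi=\int\mu_j\cdot\big(\Xi_t-Q\times\Xi_{xx}-\Xi\times Q_{xx}\big).
$$
The expression in parentheses is the linearized equation. In the chart, this says that $\frac d{dt}a_j(t;\zeta)=a_j(t;\zeta_t-\mathcal L\zeta)$. Lemma 3.1(i) follows, with $\mathbf b_j=(b_j,b_{-j})^\top$ and
$$
e^{i\omega_jt}b_j=\frac1{4\pi}\int\mu_j\cdot(Q\times V)=\frac1{4\pi\lambda_j}\int V_x\cdot\mu_j. \tag{B.3}
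$$

**Step (iv): the residues.** Let $j>k+\deg V$. For $b_{\pm j}$, move the contour in (B.3) to $\operatorname{Im}x=\mp\infty$. The only contribution comes from the pole $x=\mp i\eta(t)$, which has order at most two.

By (B.2), the leading Laurent coefficient of the factor multiplying $e^{i\omega_jt\mp ijx}$ is
$$
\frac{2(P_1+iP_2)(V_x\cdot OP)}{(\partial_xP_0)^2}+O(1/j).
$$
Differentiating $e^{\mp ijx}$ in the residue supplies a factor $\mp ij$. Hence $b_{\pm j}=e^{-j\eta}\gamma_{\pm j}$, where
$$
\gamma_{\pm j}=\pm q\,\ell_\pm+O(1/j),\qquad
q=\frac{(P_1+iP_2)(t,i\eta)}{\nu^2\sinh^2\eta},\qquad
\ell_\pm=(V_x\cdot OP)(t,\mp i\eta).
$$
This holds uniformly for complex $t$ near $0$. For real $t$, we have $\ell_+=\overline{\ell_-}$.

At $t=0$,
$$
P(0,i\eta_0)=\nu^{-1}(e_2-ie_3),\qquad P_t=-\nu e_1,\qquad \eta'=0.
$$
Consequently,
$$
q(0)=i/\nu,\qquad \ell_-(0)=\nu^{-1}e^{-k\eta_0}(\xi_2-i\xi_3),\qquad \ell_-'(0)=-\nu\xi_1.
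$$
The Wronskian of $(q\ell_+,-q\ell_-)$ at $0$ equals $-2iq^2\operatorname{Im}(\overline{\ell_-}\,\ell_-')$, which is nonzero by (3.2). Uniform convergence and Cauchy's estimates prove Lemma 3.1(ii) on a sufficiently small disc. ∎

## Appendix C. Gevrey regularity in time

We prove Lemma 3.2. Put $\varepsilon=\|z(t_0)\|_{X_\rho}+[w]_\kappa$ and $r=\kappa^2/4$. We may assume that $\varepsilon>0$ and $[w]_{\sqrt2\kappa}<\infty$.

In the frame (3.1), with $Y=(z,\bar z,z_x,w)$, we have
$$
F=\sum_{|\alpha|\ge1}F_\alpha(t,x)Y^\alpha.
$$
There is no constant term because $Q$ is a solution. Since $(1+z\bar z)F$ is a polynomial in $Y$, only finitely many different functions occur among the $F_\alpha$. They are holomorphic where $P_0\ne0$.

**Step (i): the derivatives at $t_0$.** Consider the norm
$$
\sum_{n,j\ge0}\frac{(\rho/4)^{2n}(\rho/2)^j}{(2n+j)!}\,\|\partial_t^n\partial_x^jf(t_0)\|_{H^3}.
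$$
It is submultiplicative because $\binom n{n'}\binom j{j'}\le\binom{2n+j}{2n'+j'}$. So are its truncations in the order $q=2n+j$. Each $F_\alpha$ has finite norm, since $\eta(t_0)>3$.

Let $U_q$ be the sum of the terms of order $q$ for $z$ and $z_x$. Let $U_q^0$ be its part with $n=0$, and let $V_q$ be the sum of the terms of order $q$ for $F$. We have $\sum_qU_q^0\le C\varepsilon$. The equation $z_t=iz_{xx}+F$ and its $x$-derivative give, for $q\ge2$,
$$
U_q\le U_q^0+\tfrac14U_q+\frac Cq(V_{q-1}+V_{q-2}).
$$

Put $\bar U_q=\sum_{q'\le q}U_{q'}$. As $w=0$ near $t_0$, we have $\sum_{q'\le q}V_{q'}\le C\bar U_q$ whenever $\bar U_q$ is small. So, while $\bar U_{q-1}$ is small, any $q_0\ge1$ gives
$$
\bar U_q\le C\varepsilon+C\bar U_{\min(q-1,q_0)}+\frac C{q_0}\bar U_{q-1}.
$$
Choose $q_0\ge2C$. For small $\varepsilon$, induction yields $\sup_q\bar U_q\le C'\varepsilon$. Since $(2n)!\le4^nn!^2$ and $2r\le\rho^2/64$, we conclude that
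$$
\sum_{n\ge0}\frac{(2r)^n}{n!^2}\|\partial_t^nz(t_0)\|_{H^3}\le C\varepsilon. \tag{C.1}
$$

**Step (ii): a family of weights.** Set
$$
B=\max\big(1,[w]_{\sqrt2\kappa}/\varepsilon\big),\qquad
\theta_n=\frac{\max\big(r^n,\ B^{-1}(2r)^n\big)}{n!^2}.
$$
All constants below are independent of $B$. We have $\theta_0=1$ and
$$
r\le(n+1)^2\theta_{n+1}/\theta_n\le2r.
$$
For $1\le a\le b$, we also have $\binom{a+b}a\ge\frac{b+1}{a+1}\cdot\frac{4^a}{2a+1}$. Therefore
$$
\binom{a+b}a\theta_{a+b}\le2^a\binom{a+b}a^{-1}\theta_a\theta_b
\le C\,\frac{\theta_a}{a+1}\,\frac{\theta_b}{b+1}. \tag{C.2}
$$

Fix a truncation order $L\ge1$. At each time define
$$
|f|_0=\sum_{n\le L}\theta_n\|\partial_t^nf\|_{H^1},\qquad
|f|_p=\sum_{n<L}\frac{\theta_n}{(n+1)^p}\|\partial_t^nf\|_{H^1}\quad(p=1,2).
$$
Our choice of $B$ gives $|w|_0\le C\varepsilon$, and $|F_\alpha|_0\le C$ on $[t_0,0]$.

By (C.2), $|fg|_1\le C|f|_1|g|_1$. More precisely, let $\mathcal R_n$ collect the terms of $\partial_t^n(f_1\cdots f_q)$ in which at least two factors are differentiated. Induction on $q$, using (C.2), gives
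$$
\sum_{n\le L}\theta_n\|\mathcal R_n\|_{H^1}\le C^q\prod_{i=1}^q|f_i|_1. \tag{C.3}
$$

**Step (iii): propagation.** Suppose that $|z|_0+|z_x|_1+|z_{xx}|_2$ stays below a small fixed constant on $[t_0,t]$. By (C.1), this holds initially. In particular, $\|z\|_{H^3}\le1$ and $|F|_1\le C|Y|_1$.

The identity $z_{xx}=-i(z_t-F)$ gives
$$
|z_{xx}|_2\le r^{-1}|z|_0+C|Y|_1.
$$
Interpolation in $x$ gives $|z_x|_1\le\epsilon|z_{xx}|_2+C\epsilon^{-1}|z|_0$ for every $\epsilon>0$. Choosing $\epsilon$ small and absorbing, we obtain
$$
|z_x|_1+|z_{xx}|_2\le C\big(|z|_0+|w|_0\big). \tag{C.4}
$$

The function $\zeta_n=\partial_t^nz$ satisfies
$$
\partial_t\zeta_n=i\partial_x^2\zeta_n+i\beta\,\partial_x\zeta_n+f_n.
$$
For $n\ge1$, the displayed first-order term collects exactly the terms in which all $n$ derivatives fall on one factor $z_x$. In every term of $f_n$, either they all fall on one of $z,\bar z,w,F_\alpha$, or at least two factors are differentiated. For $n=0$, we have $f_0=F-i\beta z_x$. By (C.3) and (C.4),
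$$
\sum_{n\le L}\theta_n\|f_n\|_{H^1}\le C\big(|z|_0+|w|_0+|Y|_1\big)\le C\big(|z|_0+\varepsilon\big).
$$

Sum (A.3) with the weights $\theta_n$. Gronwall's lemma and (C.1) give $|z|_0\le C\varepsilon$. Together with (C.4), this closes the continuity argument for small $\varepsilon_0$, uniformly in $L$ and $B$. Letting $L\to\infty$, we obtain
$$
[z]_{\sqrt2\kappa}\le CB\varepsilon\le C\big(\|z(t_0)\|_{X_\rho}+[w]_{\sqrt2\kappa}\big).\qquad∎
$$
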